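# Near-Optimal Minimum-Entropy Coupling of Autoregressive Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that approximate a minimum-entropy coupling with a guarantee work from a list of all the outcomes of the marginals. For a sequence model this list is exponentially long, and the methods used in its place are heuristics. In this paper we close the gap. Given next-token access to any $m$ distributions on strings of length $T$, we construct a coupling that has exactly the prescribed marginals and entropy at most $\varepsilon$ bits above the minimum. For every fixed $\varepsilon$, construction, sampling and conditional sampling take time polynomial in $m$ and $T$.

The argument has three steps. We show that every autoregressive distribution is, up to a small error and an efficiently invertible relabeling, a histogram with polynomially many distinct probabilities. We then couple such histograms almost optimally, in time polynomial in the logarithm of their support size. Finally, we transfer the coupling back and make its marginals exact.

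If one marginal has min-entropy at least $C\log(1/\varepsilon)$, for an absolute constant $C$, the running time is polynomial in $1/\varepsilon$ as well. The algorithm also estimates the optimum, and for that task the threshold is tight up to the value of $C$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Next-token access cannot be replaced by samples and likelihoods, with which an error of $o(T)$ bits requires exponentially many queries.

## 1 Introduction

Minimum-entropy coupling asks for the joint distribution of least Shannon entropy with given marginals $p_1,\dots,p_m$. For two marginals this is the joint distribution of greatest mutual information. The problem underlies entropic causal inference (Kocaoglu et al., 2017), communication through the actions of an agent (Sokota et al., 2022), and steganography. In the last of these, perfectly secure encoders correspond to couplings of the message and cover distributions, and the most informative ones correspond to minimum-entropy couplings (Schroeder de Witt et al., 2023).

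The problem is strongly NP-hard, but it has good additive approximations whose running time is polynomial in the support size $n$. In steganography and communication, however, the marginals are language models or policies. They live on strings of length $T$ over an alphabet $\Sigma$, so $n=|\Sigma|^T$, and we can only ask for the distribution of the next symbol after a given prefix. The algorithms developed for this setting return valid couplings but are heuristic with respect to entropy (Sokota et al., 2024). This leaves open whether large-support distributions can be coupled efficiently with a provably small error.

Two natural methods can lose a number of bits that is linear in $T$. The first couples the next-token distributions step by step. If $p_1$ emits $T/2$ fair bits followed by zeros, and $p_2$ emits zeros followed by $T/2$ fair bits, the resulting entropy is $T$ while the optimum is $T/2$. The second feeds one uniform number to both arithmetic decoders. Let $p_1$ begin with a fair bit and continue with zeros after a 0 and with fair bits after a 1, and let $p_2$ do the opposite. The resulting entropy is again $T$, while the optimum is $(T+1)/2$.

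In this paper we show that an arbitrarily small error is attainable in polynomial time, for arbitrary autoregressive marginals and any number of them (Theorem 4.4). The construction proceeds in three steps.

The optimum depends on each marginal only through the multiset of its probabilities. That multiset is easy to approximate by a short histogram. To use a coupling of histograms, though, we must be able to find "the $k$-th string of probability about $s$", where $k$ may be exponentially large. The Relabeling Theorem of Section 3.3 supplies such a numbering, computable in both directions, for all but a small part of the mass.

Next we couple the histograms. Their multiplicities are exponentially large and their probabilities range over about $\log n$ binary scales, so we can enumerate neither the atoms nor the ways of distributing mass over the scales. In Section 4.1 we describe the problem by a linear program of polynomial size. Rounding this program leaves some mass uncoupled, and a careless repair would cost $\log n$ bits per unit of that mass. Our program conserves mass exactly at every scale, which makes the additional cost of the repair independent of $n$ and $m$.

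Finally, we map the coupling back to strings and couple the omitted mass by rejection sampling. The marginals are then exact for every outcome of the algorithm's random choices, as perfect security requires.

In summary, we contribute the following. **(a)** We reduce autoregressive distributions to short histograms by an efficiently invertible relabeling. **(b)** We give an additive approximation scheme for minimum-entropy coupling whose running time is polynomial in the sequence length, and which is fully polynomial under a logarithmic min-entropy condition. **(c)** We prove lower bounds that account for the access model and for the min-entropy condition.

Section 2 reviews earlier work. Section 3 contains the reduction to histograms, and Section 4 the linear program and the complete algorithm. The lower bounds are stated in Section 5, and Section 6 concludes. Complete proofs appear in the Supplementary Material.

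## 2 Literature and Prior Work

Strong NP-hardness is due to Kovačević et al. (2015). For explicitly listed marginals, Cicalese et al. (2019) obtained an error of 1 bit when $m=2$, and Li (2021) obtained 2 bits for every $m$. Compton et al. (2023) showed that the greedy algorithm of Kocaoglu et al. (2017) has error at most about 0.53 bits when $m=2$ and 1.22 bits in general. Compton (2025) achieved error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)\exp(O(m))}$. The recent preprint arXiv:2612.12535 takes up arbitrarily small errors when $m$ is part of the input, together with other concave costs. We therefore claim no novelty for the existence of an approximation scheme for listed marginals. Our advance is to replace polynomial dependence on the support size by polynomial dependence on its logarithm, and to identify a fully polynomial regime.

For large supports, Sokota et al. (2022) introduced iterative coupling, Schroeder de Witt et al. (2023) applied it to steganography, and Sokota et al. (2024) extended it to arbitrary autoregressive marginals. The last paper is the closest to ours in its setting. To our knowledge, no efficient algorithm in that setting was known to have even an $o(T)$ error on all inputs.

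Several of our tools are standard. Representing strings by intervals is arithmetic coding; see Han and Hoshi (1997) for its use in simulating one source from another. That entropy can be estimated efficiently from samples and likelihoods is also known; see Canonne and Rubinfeld (2014). Our numbering of strings by bucket and rank is related to compression by ranking (Goldberg and Sipser, 1991) and to the compression of sources with a membership test (Trevisan et al., 2005).

The linear program is a configuration program (Gilmore and Gomory, 1961) in the flow form of Valério de Carvalho (1999). The separation of large and small items and the rounding of configurations follow Fernandez de la Vega and Lueker (1981), Karmarkar and Karp (1982), and Hochbaum and Shmoys (1987). Compton (2025) already brought size rounding of this kind to couplings. Lemma 3.1 is a form of the binary splitting of Knuth and Yao (1976) and Li (2021), and its bound is closely related to the profile bounds of Compton et al. (2023) and Shkel and Yadav (2023).

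## 3 Structure of Autoregressive Distributions

Section 3.1 fixes the model. Section 3.2 introduces histograms and their couplings, and Section 3.3 reduces the general problem to them.

### 3.1 Problem Setting

Let $\Sigma$ be an ordered finite alphabet with $|\Sigma|\ge2$, let $T\ge1$, and put $n=|\Sigma|^T$. A *next-token oracle* for a distribution $p$ on $\Sigma^T$ receives a prefix of positive probability. It returns the conditional distribution of the next symbol, as rational numbers of at most $B$ bits each. We assume nothing else about $p$. Strings of varying length are covered by padding.

Logarithms are to base 2. For a finite family $P$ of positive numbers with sum at most 1, write
$$|P|=\sum_{a\in P}a,\qquad H(P)=\sum_{a\in P}a\log\frac1a .$$
We call $|P|$ the *mass* of $P$. The min-entropy of $p$ is $\log(1/\max_xp(x))$. A *coupling* of $p_1,\dots,p_m$ is the law $\pi$ of a tuple $(X_1,\dots,X_m)$ with $X_i\sim p_i$. We denote the minimum of $H(\pi)$ over couplings by $\mathrm{OPT}(p)$.

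A coupling is too large to write down, so our algorithm outputs a short description from which it can be sampled with the help of the oracles. The description is chosen at random, once. All statements about $\pi$ refer to the fixed distribution that this description defines.

### 3.2 Histograms and Refinements

Let $P$ and $Q$ be finite families of positive numbers. We call the members of $P$ *atoms* and the members of $Q$ *items*, and we call their values *sizes*. Given a map from items to atoms, the *load* of an atom is the total size of the items sent to it. The map is a *packing* if no load exceeds the size of its atom. It is a *refinement* if every load equals that size.

The positive entries of a coupling form a common refinement of its marginals. Conversely, let $Q$ be a common refinement of distributions $P_1,\dots,P_m$, with maps $\varphi_i$, and let $Z\sim Q$. Then $(\varphi_1(Z),\dots,\varphi_m(Z))$ is a coupling of entropy at most $H(Q)$. Hence
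$$\mathrm{OPT}(P)=\min\{H(Q): Q\text{ is a common refinement of }P_1,\dots,P_m\}.$$

A *histogram* is a family of mass at most 1 that is given as a list of pairs (size, multiplicity). Sizes are dyadic rationals, both entries are written in binary, and the members are numbered consecutively. The *length* of a histogram is the number of bits in this list.

Maps between histograms are given by lists of *rules*. A rule sends a range of $kr$ consecutive items of equal size, $r$ at a time, to a range of $k$ consecutive atoms. Whenever we compute a packing or a refinement, we also compute its rules. From these one can read off the atom of any item, and the ranges of items in any atom.

**Lemma 3.1.** *Given histograms $R_1,\dots,R_m$ of equal mass, one can compute in polynomial time a common refinement $Q$ with*
$$H(Q)\le\sum_{d\ge0}\ \max_i\sum_{a\in R_i}\min(a,2^{-d}).$$

We use this lemma to couple the mass that is left over after rounding. It is proved in Supplementary A.

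### 3.3 The Relabeling Theorem

A *relabeling* of $p$ is a pair $(P,\psi)$. Here $P$ is a histogram of mass 1, and $\psi$ is an injective map from a subset of $\Sigma^T$ to the atoms of $P$, such that the size of $\psi(x)$ is at most $p(x)$. Atoms in the image of $\psi$ are *matched*. The *defect* is the total size of the unmatched atoms.

**Theorem 3.2 (Relabeling).** *Let $\delta,\beta\in(0,1/2]$, with $\delta$ a power of two. Given a next-token oracle for $p$, a randomized algorithm constructs a relabeling $(P,\psi)$ with at most $8n/\delta$ atoms, whose defect is at most $\delta$ with probability at least $1-\beta$. The construction takes time $\mathrm{poly}(T,|\Sigma|,B,1/\delta,\log(1/\beta))$. So does each evaluation of $\psi$ or $\psi^{-1}$, including the decision whether the value is defined.*

Thus one can move efficiently between a string and its position in an approximately sorted list of all strings, without ever forming the list.

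The proof uses arithmetic coding to identify the strings of probability about $s$ with a subset of an integer range of length about $1/s$. The density of this subset is about the total probability of these strings. We write the range as a table with polynomially many rows and rotate each row at random. Most columns then hold nearly the same number of members, so a member can be named by its column and its rank within that column. The details are in Supplementary B.

The next lemma shows that it is enough to couple the histograms.

**Lemma 3.3 (Transfer).** *Let $\delta\in(0,1/2]$ be a power of two. For $i\le m$, let $(P_i,\psi_i)$ be a relabeling of $p_i$ with at most $8n/\delta$ atoms. Let the histogram $Q$ be a common refinement of the $P_i$. These data define a coupling $\pi$ of $p_1,\dots,p_m$ with the following properties.*

1. *One can sample exactly from $\pi$, and from $\pi(\cdot\mid X_i=x)$ whenever $p_i(x)>0$. The expected time is polynomial in $m,T,|\Sigma|,B,1/\delta$, the length of $Q$ and its rules, and the time needed to evaluate the $\psi_i$ and $\psi_i^{-1}$.*
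2. *If all defects are at most $\delta$, then*
$$H(\pi)\le H(Q)+O(m^2\sqrt\delta\log n),\qquad \mathrm{OPT}(P)\le \mathrm{OPT}(p)+O(m\sqrt\delta\log n).$$

The implied constants are absolute. The proof is in Supplementary C.

## 4 The Histogram Optimization Problem

We first define the linear program and use it to couple histograms. We then assemble the algorithm for autoregressive marginals.

### 4.1 Definition of the Program

Let $P_1,\dots,P_m$ be histograms of equal positive mass. Fix a power $\gamma\le1/64$ of $1/4$, and put
$$\rho=1-\gamma,\qquad \theta=\gamma^{16},\qquad \Gamma=\{\rho^k:k=0,1,2,\dots\}.$$
For $x\in(0,1]$, let $\langle x\rangle$ be the largest element of $\Gamma$ that is at most $x$. Then $\rho x<\langle x\rangle\le x$.

**Parameters:** The *class* of an atom of size $a$ is $\langle a\rangle$. Let $N_{ic}$ and $\mu_{ic}$ be the number and the total size of the atoms of class $c$ in $P_i$, so that $\mu_{ic}\le cN_{ic}/\rho$. We only consider pairs $(i,c)$ with $N_{ic}>0$. Let $\tau$ be the largest element of $\Gamma$ such that $\tau\le\theta$ and $\tau<\gamma c$ for all these pairs. The set of *item classes* is $\mathcal S=\Gamma\cap[\tau,\theta]$.

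**Configurations:** An item class $s$ is *coarse* for $c$ if $\gamma c\le s\le c$, and *fine* for $c$ if $s<\gamma c$. In particular, $\tau$ is always fine. For coarse $s$, let $\ell_c(s)=\lfloor s/(\gamma^2c)\rfloor$. A *configuration* for $c$ is a vector $(k_s)$ of nonnegative integers, indexed by the coarse classes, with
$$\sum_sk_s\,\ell_c(s)\le\frac1{\rho\gamma^2}.$$
Let $\mathcal K_c$ be the convex hull of the configurations for $c$.

**Variables:** The variable $\nu_s$ is the total size of the items of class $s\in\mathcal S$. For $s\le c$, the variable $w_{ics}\ge0$ is the part of that mass which lies in atoms of class $c$ of $P_i$.

**Definition 4.1.** $\mathrm{LP}(P)$ is the minimum of $\sum_{s\in\mathcal S}\nu_s\log(1/s)$ subject to
$$\sum_sw_{ics}=\mu_{ic}\ \ \text{for all }i,c,\qquad\quad \sum_cw_{ics}=\nu_s\ \ \text{for all }i,s,\tag{1}$$
$$\big(\rho\,w_{ics}/s\big)_{s\text{ coarse for }c}\ \in\ N_{ic}\,\mathcal K_c\quad\text{for all }i,c.\tag{2}$$

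The marginals interact only through $\nu$. The packing constraints (2) are approximate, while the mass constraints (1) are exact.

**Lemma 4.1 (Relaxation).** *The program is feasible, and an optimal solution can be computed in time polynomial in $1/\gamma$ and the total length of the histograms. If $Q$ is a common refinement of the $P_i$ whose items have size at most $\theta$, then $\mathrm{LP}(P)\le H(Q)+2\gamma$.*

**Lemma 4.2 (Rounding).** *In time polynomial in the same quantities, one can compute a common refinement $Q$ of the $P_i$ with $H(Q)\le \mathrm{LP}(P)+20\gamma\log(1/\gamma)$.*

Both lemmas are proved in Supplementary D. They solve the problem when some marginal has no atom larger than $\theta$. In general an optimal refinement may contain larger items. Their number is bounded in terms of $\gamma$, and we can guess them. This gives the following theorem, proved in Supplementary E.

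**Theorem 4.3.** *Let $P_1,\dots,P_m$ be histograms of mass 1 and total length $\Lambda$, and let $\varepsilon\in(0,1/2]$. There is an absolute constant $C_0$ for which the following hold.*

1. *A common refinement with $H(Q)\le\mathrm{OPT}(P)+\varepsilon$ can be computed deterministically in time $2^{\tilde O(\varepsilon^{-4})}\mathrm{poly}(\Lambda)$.*
2. *A common refinement can be computed deterministically in time $\mathrm{poly}(\Lambda,1/\varepsilon)$, and it satisfies the same bound whenever some $P_i$ has no atom larger than $\varepsilon^{C_0}$.*

### 4.2 The Full Algorithm

The input consists of the $m$ oracles, an accuracy $\varepsilon$ and a failure probability $\beta$. Take a power of two $\delta\le(\varepsilon/4)^{C_0}$ for which both error terms in Lemma 3.3 are at most $\varepsilon/4$. We can do so with $1/\delta=\mathrm{poly}(m,\log n,1/\varepsilon)$.

**Step 1:** Apply Theorem 3.2 to each $p_i$, with parameters $\delta$ and $\beta/m$, to obtain $(P_i,\psi_i)$.

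**Step 2:** Apply Theorem 4.3 with accuracy $\varepsilon/4$ to obtain a common refinement $Q$. This step makes no oracle calls.

**Step 3:** Output the relabelings and $Q$, which define $\pi$ through Lemma 3.3. Output also a number $\widehat H$ within $\varepsilon/4$ of $H(Q)$.

**Theorem 4.4 (Main theorem).** *Let $p_1,\dots,p_m$ be distributions on $\Sigma^T$ given by next-token oracles, and let $\varepsilon,\beta\in(0,1/2]$. The algorithm has the following properties.*

1. *For every outcome of its random choices, $\pi$ has marginals exactly $p_1,\dots,p_m$.*
2. *With probability at least $1-\beta$,*
$$H(\pi)\le\mathrm{OPT}(p)+\varepsilon\qquad\text{and}\qquad|\widehat H-\mathrm{OPT}(p)|\le\varepsilon .$$
3. *Its running time is at most*
$$2^{\tilde O(\varepsilon^{-4})}\cdot\mathrm{poly}\big(m,T,|\Sigma|,B,\log(1/\beta)\big).$$
*The same bound holds for the expected time to sample exactly from $\pi$, or from $\pi(\cdot\mid X_i=x)$ for any $i$ and $x$ with $p_i(x)>0$.*

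*Moreover, there is an absolute constant $C$ such that, under the promise that some $p_i$ has min-entropy at least $C\log(1/\varepsilon)$, the factor $2^{\tilde O(\varepsilon^{-4})}$ can be replaced by $\mathrm{poly}(1/\varepsilon)$.*

The proof is in Supplementary F. For $m=2$ we have $I(X_1;X_2)=H(p_1)+H(p_2)-H(\pi)$, so the theorem has the following consequence for steganography.

**Corollary 4.5.** *Let $p_1$ be a message distribution and $p_2$ a cover distribution, both given by next-token oracles. Encode $x$ by a sample from $\pi(\cdot\mid X_1=x)$. For a message drawn from $p_1$, the output has law exactly $p_2$. With probability at least $1-\beta$ over the construction, its mutual information with the message is within $\varepsilon$ bits of the maximum over all encoders with that output law, including inefficient ones. Encoding and sampling from the receiver's exact posterior take the time stated in Theorem 4.4.*

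## 5 Lower Bounds

We now examine the two conditions in Theorem 4.4. The proofs are in Supplementary G.

Suppose first that an algorithm has only *likelihood access*: it may draw independent samples from each $p_i$ and evaluate $p_i(x)$ on complete strings. A *$k$-query scheme* makes at most $k$ such queries to produce a description, of any size. Given the description, its sampler makes at most $k$ queries in expectation, and the law of its output must be a coupling.

**Proposition 5.1.** *Let $T$ be even and sufficiently large, and let $1\le k\le2^{T/4}$. For every $k$-query scheme with likelihood access there are $p_1,p_2$ on $\{0,1\}^T$ with $\mathrm{OPT}(p)=T/2$ and*
$$\mathbb E\,H(\pi)\ \ge\ T-2\log(kT)-3,$$
*where the expectation is over the description.*

On these inputs, polynomially many queries save only $O(\log T)$ bits over the independent coupling.

Second, the min-entropy threshold for fully polynomial time has the right order. This follows from a quantitative form of the 3-Partition reduction of Kovačević et al. (2015).

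**Proposition 5.2.** *There is a constant $c>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\mathrm{poly}(T,|\Sigma|,B,1/\varepsilon)$ estimates $\mathrm{OPT}(p_1,p_2)$ within $\varepsilon$ with probability $2/3$, even if both marginals have min-entropy at least $c\log(1/\varepsilon)$.*

## 6 Conclusions, Limitations, and Future Work

We have shown that the exponential support of an autoregressive model does not prevent near-optimal minimum-entropy coupling. Any fixed additive error is attainable in polynomial time, with exact marginals and exact conditional sampling.

The result is theoretical. The polynomials have large degree, and we make no claim that the algorithm competes in speed with the existing heuristics. The coupling can be sampled and conditioned, but we give no procedure for evaluating its probabilities exactly. The encoder also queries the model on many strings other than the one it emits.

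It would be useful to know how few oracle calls per sample suffice for a constant error, and in particular whether a number nearly linear in $T$ is enough. The best dependence on $\varepsilon$ in the presence of large atoms is also not determined here.

## References

- *The Approximation Complexity of Minimum-Entropy and Concave-Cost Couplings* (2026). arXiv:2612.12535.
- Canonne, C. and Rubinfeld, R. (2014). Testing probability distributions underlying aggregated data. *ICALP*.
- Cicalese, F., Gargano, L., and Vaccaro, U. (2019). Minimum-entropy couplings and their applications. *IEEE Transactions on Information Theory*.
- Compton, S. (2025). Efficient $\varepsilon$-approximate minimum-entropy couplings. arXiv:2509.19598.
- Compton, S., Katz, D., Qi, B., Greenewald, K., and Kocaoglu, M. (2023). Minimum-entropy coupling approximation guarantees beyond the majorization barrier. *AISTATS*.
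- Fernandez de la Vega, W. and Lueker, G. (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*.
- Garey, M. and Johnson, D. (1979). *Computers and Intractability*. Freeman.
- Gilmore, P. and Gomory, R. (1961). A linear programming approach to the cutting-stock problem. *Operations Research*.
- Goldberg, A. and Sipser, M. (1991). Compression and ranking. *SIAM Journal on Computing*.
- Han, T. S. and Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Transactions on Information Theory*.
- Hochbaum, D. and Shmoys, D. (1987). Using dual approximation algorithms for scheduling problems. *Journal of the ACM*.
- Karmarkar, N. and Karp, R. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.
- Knuth, D. and Yao, A. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*.
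- Kocaoglu, M., Dimakis, A., Vishwanath, S., and Hassibi, B. (2017). Entropic causal inference. *AAAI*.
- Kovačević, M., Stanojević, I., and Šenk, V. (2015). On the entropy of couplings. *Information and Computation*.
- Li, C. T. (2021). Efficient approximate minimum entropy coupling of multiple probability distributions. *IEEE Transactions on Information Theory*.
- Schroeder de Witt, C., Sokota, S., Kolter, J. Z., Foerster, J., and Strohmeier, M. (2023). Perfectly secure steganography using minimum entropy coupling. *ICLR*.
- Shkel, Y. and Yadav, A. K. (2023). Information spectrum converse for minimum entropy couplings and functional representations. *ISIT*.
- Sokota, S., Schroeder de Witt, C., et al. (2022). Communicating via Markov decision processes. *ICML*.
- Sokota, S., Sam, D., Schroeder de Witt, C., Compton, S., Foerster, J., and Kolter, J. Z. (2024). Computing low-entropy couplings for large-support distributions. *UAI*. arXiv:2405.19540.
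- Trevisan, L., Vadhan, S., and Zuckerman, D. (2005). Compression of samplable sources. *Computational Complexity*.
- Valério de Carvalho, J. M. (1999). Exact solution of bin-packing problems using column generation and branch-and-bound. *Annals of Operations Research*.

# Supplementary Material

## A Computing With Histograms

While building a packing, we keep the atoms divided into *runs* of consecutive atoms with equal size and equal load. The basic operation is *filling*. We are given a number of identical items, and a capacity for the atoms of each run. We go through the atoms in order and give each one as many items as fit.

Filling takes a constant number of arithmetic operations and new rules per run. Only the run in which the items are exhausted is split, into at most three runs. Assigning the same items to a given number of atoms, or keeping only a given number of the items of one size, is done in the same way. All sizes are dyadic, so adding loads does not increase the largest denominator. Polynomially many of these operations therefore take polynomial time.

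The *residual* of a packing is the histogram obtained by subtracting the load of each atom from its size. In our uses these differences are positive. The atoms thus keep their numbers, and the rules of a packing can be concatenated with the rules of a refinement of its residual.

**Proof of Lemma 3.1.** Let $\lambda$ be the common mass. Put $F(-1)=0$ and
$$F(d)=\min_i\sum_{a\in R_i}2^{-d}\lfloor2^da\rfloor\qquad(d\ge0).$$
The function $F$ is nondecreasing, and $F(d)$ is a multiple of $2^{-d}$. Also $F(d)=\lambda$ as soon as all sizes are multiples of $2^{-d}$. Let $Q$ have $2^d(F(d)-F(d-1))$ items of size $2^{-d}$, for every $d\ge0$.

Fill the items into $R_i$ in the order $d=0,1,\dots$, using the sizes of the atoms as capacities. Before step $d$, all loads are multiples of $2^{-d}$ and they sum to $F(d-1)$. The number of items of size $2^{-d}$ that still fit is therefore
$$\sum_{a\in R_i}\lfloor2^da\rfloor-2^dF(d-1)\ \ge\ 2^d\big(F(d)-F(d-1)\big).$$
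So all items fit. Since $|Q|=\lambda$, the packing is a refinement. Finally,
$$H(Q)=\sum_{d\ge0}d\,\big(F(d)-F(d-1)\big)=\sum_{d\ge0}\big(\lambda-F(d)\big),$$
and the claim follows from $a-2^{-d}\lfloor2^da\rfloor\le\min(a,2^{-d})$. ∎

We will combine the lemma with the inequality
$$\sum_{d\ge0}\min(1,2^{-d}/x)\le\log(1/x)+2\qquad(0<x\le1).\tag{3}$$
To verify it, write $\log(1/x)=j+u$ with $j$ an integer and $0\le u<1$. The left side equals $j+1+2^u$, and $2^u\le1+u$.

## B Proof of Theorem 3.2

**Intervals.** Order the strings lexicographically. Let $F(x)=\sum_{y<x}p(y)$ and $I(x)=[F(x),F(x)+p(x))$. The nonempty intervals partition $[0,1)$. By following the prefixes of $x$, we compute $p(x)$ and, if it is positive, $I(x)$. By descending the tree of prefixes, we find the string whose interval contains a given rational point. Each operation uses at most $T$ oracle calls and polynomial time.

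**Levels.** Put $\alpha=\delta/4$. The *levels* are the numbers $(1-\alpha)^k$, from $k=0$ up to and including the first one that is at most $\alpha/n$. Their number is $G=O(\alpha^{-1}\log(n/\alpha))$.

The level of $x$ is the largest level that is at most $p(x)$, if one exists. Let $S_s$ be the set of strings of level $s$. Strings without a level have total probability at most $\alpha$, and $(1-\alpha)p(x)\le s\le p(x)$ for $x\in S_s$. Hence
$$1-2\alpha\ \le\ \sum_ss\,|S_s|\ \le\ 1.\tag{4}$$

**Keys.** The *key* of $x\in S_s$ is $\lceil F(x)/s\rceil$. Since $p(x)\ge s$, the key multiplied by $s$ lies in $I(x)$. Distinct strings of $S_s$ therefore have distinct keys, all in $\{0,\dots,\lceil1/s\rceil-1\}$.

Given an integer $\ell\ge0$, we can decide whether it is a key of level $s$ and recover its string. We reject if $\ell s\ge1$. Otherwise we find the string whose interval contains $\ell s$, and check its level and its key.

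**Columns.** Take an integer $M\ge32G^2\alpha^{-2}\ln(2/\beta)$ within a constant factor of this bound, and put $K_s=\lceil\lceil1/s\rceil/M\rceil$. For each level $s$ and each $0\le j<M$, choose a shift $\sigma_{s,j}$ uniformly and independently from $\{0,\dots,K_s-1\}$. Assign the integer $jK_s+t$, where $0\le t<K_s$, to *column* $(t+\sigma_{s,j})\bmod K_s$.

Each column consists of $M$ explicitly known integers, so its keys can be listed in polynomial time. Let $Z_{s,v}$ be the number of keys in column $v$. We compute $h_s=Z_{s,0}$ for every level.

**The relabeling.** For each level $s$, create $K_sh_s$ atoms of size $(1-\alpha)s$. Name them $(s,v,t)$, with $0\le v<K_s$ and $1\le t\le h_s$, and number them lexicographically. If the key of $x\in S_s$ is the $t$-th smallest key in column $v$ and $t\le h_s$, set $\psi(x)=(s,v,t)$. Leave $\psi$ undefined on all other strings.

If the atoms have total size above 1, discard them all and let $\psi$ be undefined everywhere. Then, if the mass is below 1, add one unmatched atom to bring it to 1.

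This always gives a relabeling, and both $\psi$ and $\psi^{-1}$ are evaluated by listing one column. All sizes are dyadic and have polynomial length. Every atom other than the added one has size at least $(1-\alpha)^2\alpha/n$. As $\alpha\le1/8$, there are at most $8n/\delta$ atoms.

**The defect.** Define
$$\Delta=\sum_ss\sum_{v}|Z_{s,v}-h_s|.$$
Suppose that $\Delta\le\alpha$. By (4), the created atoms have total size at most $(1-\alpha)(1+\Delta)\le1$, so none is discarded. The matched atoms have total size
$$(1-\alpha)\sum_ss\sum_v\min(Z_{s,v},h_s)\ \ge\ (1-\alpha)(1-2\alpha-\Delta)\ \ge\ 1-\delta .$$

It remains to show that $\Pr(\Delta>\alpha)\le\beta$. Each $Z_{s,v}$ is a sum of $M$ independent indicators, one for each $j$. Its mean $\bar Z_s=|S_s|/K_s$ does not depend on $v$. Hoeffding's lemma gives $\mathbb E\,e^{u|Z_{s,v}-\bar Z_s|}\le2e^{u^2M/8}$ for $u>0$. By the triangle inequality and Cauchy–Schwarz, the variable $W_{s,v}=|Z_{s,v}-Z_{s,0}|$ satisfies
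$$\mathbb E\,e^{uW_{s,v}}\le2e^{u^2M/2}.$$
By Jensen's inequality, the same bound holds for the average
$$W=\frac1G\sum_s\frac1{K_s}\sum_vW_{s,v}.$$
Consequently $\Pr(W>t)\le2e^{-t^2/(2M)}$ for all $t>0$.

If $K_s=1$, level $s$ contributes nothing to $\Delta$. If $K_s\ge2$, then $K_s\le2\lceil1/s\rceil/M\le4/(sM)$. Thus $\Delta\le4GW/M$, and
$$\Pr(\Delta>\alpha)\le2\exp\Big(-\frac{\alpha^2M}{32G^2}\Big)\le\beta .\qquad∎$$

## C Proof of Lemma 3.3

**The coupling.** Let $q_z$ be the size of item $z$, and let $\varphi_i$ be the refinement map to $P_i$. Call $z$ *good* if $\varphi_i(z)$ is matched for every $i$. For good $z$, put
$$\mathbf x(z)=\big(\psi_1^{-1}(\varphi_1(z)),\dots,\psi_m^{-1}(\varphi_m(z))\big).$$
Let $\pi_0$ be the measure to which each good $z$ contributes mass $(1-\delta)q_z$ at the point $\mathbf x(z)$. Let $\pi_{0,i}$ be its $i$-th marginal.

Outside the domain of $\psi_i$ we have $\pi_{0,i}(x)=0$. Inside it, $\pi_{0,i}(x)$ is at most the size of $\psi_i(x)$, which is at most $p_i(x)$. Put $\lambda=1-|\pi_0|\ge\delta$. Then $r_i=(p_i-\pi_{0,i})/\lambda$ is a probability distribution, and
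$$\pi=\pi_0+\lambda\,r_1\otimes\dots\otimes r_m$$
has marginals exactly $p_1,\dots,p_m$.

**Sampling.** For $p_i(x)>0$, define a procedure $\mathrm{Lift}_i(x)$ as follows. If $\psi_i(x)$ is undefined, return $\bot$. Otherwise choose each item $z$ of the atom $\psi_i(x)$ with probability $(1-\delta)q_z/p_i(x)$, and choose no item with the remaining probability. Return $z$ if a good item $z$ was chosen, and return $\bot$ otherwise.

The items of an atom form polynomially many ranges, each consisting of items of one size. All the probabilities are rational numbers of polynomial length. So the procedure can be carried out exactly in expected polynomial time.

Draw $X\sim p_i$ and run $\mathrm{Lift}_i(X)$. Each good $z$ is returned with probability $(1-\delta)q_z$, and in that case $X$ is the $i$-th coordinate of $\mathbf x(z)$. Therefore
$$\Pr\big(X=x,\ \mathrm{Lift}_i(X)=\bot\big)=p_i(x)-\pi_{0,i}(x)=\lambda r_i(x).$$
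Repeating this experiment until it returns $\bot$ yields an exact sample from $r_i$. The expected number of trials is $1/\lambda\le1/\delta$.

To sample given $X_i=x$, run $\mathrm{Lift}_i(x)$. If it returns $z$, output $\mathbf x(z)$. Otherwise keep $x$ and draw each other coordinate $j$ independently from $r_j$. When $x\sim p_i$, the two cases contribute $\pi_0$ and $\lambda\,r_1\otimes\dots\otimes r_m$ to the law of the output. The procedure therefore samples from $\pi(\cdot\mid X_i=x)$. Drawing $x\sim p_1$ first gives a sample from $\pi$.

**Entropy of $\pi$.** Assume now that all defects are at most $\delta$. The items that are not good have total size at most $m\delta$, so $\lambda\le(m+1)\delta$. The function $f(t)=t\log(1/t)$ is nonnegative and subadditive on $[0,1]$. It satisfies $f(t)\le2\sqrt t$ and $f(1-\delta)\le2\delta$. Hence
$$H(\pi)\le\sum_zf\big((1-\delta)q_z\big)+f(\lambda)+\lambda m\log n\le H(Q)+2\delta+2\sqrt\lambda+\lambda m\log n .$$
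This gives the first bound.

**Comparison of the optima.** Let $(X_1,\dots,X_m)$ be an optimal coupling of the $p_i$. Given $X_i=x$ in the domain of $\psi_i$, set $Y_i=\psi_i(x)$ with probability equal to the size of $\psi_i(x)$ divided by $p_i(x)$. In every other case, draw $Y_i$ from the unmatched atoms in proportion to their sizes.

Then $Y_i\sim P_i$, and $Y_i=\psi_i(X_i)$ with probability at least $1-\delta$. By Fano's inequality,
$$H(Y_i\mid X_i)\le f(\delta)+f(1-\delta)+\delta\log(8n/\delta)=O(\sqrt\delta\log n).$$
The second bound follows from
$$\mathrm{OPT}(P)\le H(Y_1,\dots,Y_m)\le H(X_1,\dots,X_m)+\sum_iH(Y_i\mid X_i).\qquad∎$$

## D The Linear Program

We begin with some facts about configurations. If $s$ is coarse for $c$, then $s/(\gamma^2c)\ge1/\gamma$, and $1/\gamma$ is an integer. Hence
$$\ell_c(s)\ge\frac1\gamma,\qquad \frac{\rho s}{\gamma^2c}\le\ell_c(s)\le\frac{s}{\gamma^2c}.$$
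This gives the first two facts below.

- **(K1)** Every nonnegative integer vector with $\sum_sk_ss\le c/\rho$ is a configuration.
- **(K2)** Every configuration satisfies $\sum_sk_ss\le c/\rho^2$ and $\sum_sk_s\le2/\gamma$.
- **(K3)** If $y\in\mathcal K_c$ and $0\le y'\le y$ coordinatewise, then $y'\in\mathcal K_c$.

Fact (K3) holds by convexity, because setting a coordinate to zero maps configurations to configurations. We also use $\log(1/\rho)\le2\gamma$ throughout.

### D.1 Proof of Lemma 4.1

Putting all the mass in the item class $\tau$ gives a feasible solution.

To express (2) compactly, let $U=\lfloor1/(\rho\gamma^2)\rfloor$. Form an acyclic directed graph on $\{0,\dots,U\}$. It has unlabeled arcs $u\to u+1$ and, for each coarse $s$, arcs $u\to u+\ell_c(s)$ labeled $s$. The configurations are exactly the label counts of the paths from $0$ to $U$. By flow decomposition, $N_{ic}\mathcal K_c$ is the set of label totals of flows of value $N_{ic}$ from $0$ to $U$.

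There are at most $1+\gamma^{-1}\ln(1/\gamma)\le\gamma^{-2}/4$ coarse classes, so the graph has at most $\gamma^{-4}$ arcs. The number and bit length of the elements of $\Gamma\cap[\tau,1]$ are polynomial. After division by $\log(1/\rho)$, the objective has integer coefficients. We thus have a rational linear program of polynomial size, which can be solved exactly in polynomial time.

Now let $Q$ be as in the lemma. Give an item of size $q$ the class
$$\mathrm{cl}(q)=\max(\langle q\rangle,\tau)\in\mathcal S .$$
Let $\nu_s$ be the total size of the items of class $s$. Let $w_{ics}$ be the total size of those among them that lie in atoms of class $c$ of $P_i$. An item in an atom of class $c$ has class at most $c$, so these variables are well defined and (1) holds.

If $s=\mathrm{cl}(q)$ is coarse for $c$, then $s\ne\tau$, and so $\rho q<s\le q$. By (K1), the numbers of items of each coarse class within a single atom form a configuration. The sum of these vectors over the atoms of class $c$ lies in $N_{ic}\mathcal K_c$, and its coordinate $s$ is at least $\rho w_{ics}/s$. Thus (2) follows from (K3).

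Finally, $\log(1/\mathrm{cl}(q))\le\log(1/q)+2\gamma$, so the objective is at most $H(Q)+2\gamma$. ∎

### D.2 Proof of Lemma 4.2

Take an optimal solution, together with its flows. An item of class $s$ will be given size $\rho^4s$. We keep the load of every atom of class $c$ at most $\rho c$. Write $k_{ics}$ for the number of items of class $s$ that we place in atoms of class $c$ of $P_i$.

**Coarse items.** For each $(i,c)$, decompose the flow into at most $\gamma^{-4}$ paths, whose weights sum to $N_{ic}$. For a path of weight $y$, give its configuration to $\lfloor y\rfloor$ unused atoms of class $c$. By (K2), their loads are at most $\rho^2c$. Rounding loses at most $2/\gamma$ items per path. So for coarse $s$,
$$\frac{\rho\,w_{ics}}s-2\gamma^{-5}\ \le\ k_{ics}\ \le\ \frac{w_{ics}}s.\tag{5}$$

**Fine items.** For each fine $s$, fill $k_{ics}=\lfloor w_{ics}/s\rfloor$ items into the atoms of class $c$, with capacity $\rho c$. These numbers also satisfy (5). The coarse and fine items meant for this class have total size at most
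$$\rho^4\mu_{ic}\le\rho^3cN_{ic}\le(1-2\gamma)cN_{ic}.$$
If a fine item fit nowhere, every atom of the class would have load above $\rho c-\gamma c=(1-2\gamma)c$. This contradicts the last display, so all items fit.

**A common set of items.** Let $k_s=\min_i\sum_ck_{ics}$. In each marginal, delete items of class $s$ until exactly $k_s$ remain. The histogram $Q_0$ that has $k_s$ items of size $\rho^4s$ for each $s$ is then packed into every $P_i$.

The number of $c\in\Gamma$ with $c\ge s$ is at most $1+\gamma^{-1}\ln(1/s)\le2/(\gamma\sqrt s)$. Summing (5) over $c$ gives
$$sk_s\ge\rho\nu_s-4\gamma^{-6}\sqrt s .$$
Moreover,
$$\sum_{s\in\mathcal S}\sqrt s\le\frac{\sqrt\theta}{1-\sqrt\rho}\le2\gamma^7 .$$
Since $\sum_s\nu_s\le1$, the mass left unpacked in each marginal is
$$\lambda=\sum_s(\nu_s-\rho^4sk_s)\le(1-\rho^5)+8\gamma\le13\gamma .$$

**The remaining mass.** Let $R_i$ be the residual of $P_i$. Using the counts after deletion, set
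$$\xi_{ics}=w_{ics}-\rho^4sk_{ics}\ge0,\qquad \xi_s=\nu_s-\rho^4sk_s .$$
By (1), $\sum_c\xi_{ics}=\xi_s$ for every $i$. Also by (1), the atoms that originally had class $c$ have total residual size $\sum_s\xi_{ics}$. Each of them has residual size at least $c-\rho c=\gamma c$. Since only pairs with $s\le c$ occur,
$$\sum_{a\in R_i}\min(a,2^{-d})\le\sum_{c,s}\xi_{ics}\min\Big(1,\frac{2^{-d}}{\gamma c}\Big)\le\sum_s\xi_s\min\Big(1,\frac{2^{-d}}{\gamma s}\Big).$$
The right side does not depend on $i$. Lemma 3.1 and (3) therefore give a common refinement $Q_1$ of the $R_i$ with
$$H(Q_1)\le\sum_s\xi_s\log\frac1s+\lambda\Big(\log\frac1\gamma+2\Big).$$
For the packed items we have
$$H(Q_0)\le\sum_s(\nu_s-\xi_s)\log\frac1s+8\gamma .$$
Together, $Q_0$ and $Q_1$ form a common refinement of the $P_i$. Since $\log(1/\gamma)\ge6$, its entropy is at most
$$\mathrm{LP}(P)+8\gamma+13\gamma\big(\log(1/\gamma)+2\big)\le\mathrm{LP}(P)+20\gamma\log(1/\gamma).$$
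The construction uses polynomially many of the operations of Supplementary A. ∎

## E Proof of Theorem 4.3

Let $\gamma\le1/64$ be the largest power of $1/4$ with $16\sqrt\gamma\log(1/\gamma)\le\varepsilon$. Then $1/\gamma=\tilde O(\varepsilon^{-2})$, and $\theta\ge\varepsilon^{C_0}$ for an absolute constant $C_0$.

For part 2, output the refinement of Lemma 4.2. If some $P_i$ has no atom larger than $\varepsilon^{C_0}$, then every common refinement has items of size at most $\theta$. Lemmas 4.1 and 4.2 then bound the error by $2\gamma+20\gamma\log(1/\gamma)\le\varepsilon$. We turn to part 1.

**The algorithm.** Let $J=\gamma^{-1/2}$ and $\eta_j=\theta\gamma^{3j}$. For each $\eta\in\{\eta_0,\dots,\eta_{J-1}\}$, call an atom *heavy* if its size exceeds $\eta$, and *light* otherwise. Enumerate all multisets $L$ of mass at most 1 with elements in $\Gamma\cap[\rho^2\eta,1]$, including the empty one.

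For each $i$, look for a packing of $L$ into the heavy atoms of $P_i$ in which an atom of size $a$ has load at most $\rho a$. If such packings exist for all $i$, take any of them, and let $P_1',\dots,P_m'$ be the residuals. These have equal mass. Apply Lemma 4.2 to them and add the items of $L$, which gives a common refinement of the $P_i$. Evaluate the entropy of each candidate within $\gamma$, and return the one with the smallest computed value.

**Running time.** We have $\log(1/\eta)=\tilde O(\gamma^{-1/2})$. The multiset $L$ has $\tilde O(\gamma^{-3/2})$ possible element sizes, each of multiplicity at most $2/\eta$. So there are $2^{\tilde O(\gamma^{-2})}$ multisets. Each marginal has fewer than $1/\eta$ heavy atoms. A packing is found, separately for each marginal, by dynamic programming over these atoms, where the state is the sub-multiset of $L$ packed so far. The total time is $2^{\tilde O(\gamma^{-2})}\mathrm{poly}(\Lambda)$, as claimed.

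**A good guess.** Take an optimal common refinement. The $J$ intervals $(\eta_{j+1},\eta_j]$, $0\le j<J$, are disjoint. For one of them, the items with sizes in that interval have total size at most $\sqrt\gamma$. Fix this $\eta=\eta_j$, and split each of these items into $\gamma^{-3}$ equal parts. The result is a common refinement $Q$ with
$$H(Q)\le\mathrm{OPT}(P)+3\sqrt\gamma\log(1/\gamma).\tag{6}$$
Every item of $Q$ is either *large*, of size above $\eta$, or *small*, of size at most $\gamma^3\eta$. Write $Q_{\rm large}$ and $Q_{\rm small}$ for the two families.

Let $L$ consist of the numbers $\rho\langle q\rangle$ for $q\in Q_{\rm large}$. We have $\rho^2q<\rho\langle q\rangle\le\rho q$, and large items lie in heavy atoms. Hence $L$ is enumerated and the required packings exist. In addition,
$$H(L)\le H(Q_{\rm large})+4\gamma,\qquad \lambda_0:=|Q_{\rm large}|-|L|\in[0,2\gamma].\tag{7}$$

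**The residual program.** The packings that the algorithm finds may differ from those induced by $Q$. We bound $\mathrm{LP}(P')$ whichever packings are used. Below, $\tau$ and $\mathrm{cl}$ refer to the instance $P'$, while "heavy" and "light" refer to the original sizes.

Let $\nu_s$ be the total size of the small items of class $s$, with an extra mass $\lambda_0$ added to the class $\mathrm{cl}(\gamma^3\eta)$. Then $\sum_s\nu_s=1-|L|=|P_i'|$.

Fix $i$. The light atoms are unchanged in $P_i'$, and $Q$ fills them exactly with small items. Define their contribution to $w_{ics}$ as in the proof of Lemma 4.1. What remains of $\nu$ is nonnegative, and its total equals the total residual size of the heavy atoms. Distribute what remains of each $\nu_s$ among the heavy atoms in proportion to their residual sizes. Then (1) holds.

A heavy atom has residual size above $\gamma\eta$. Its class $c$ in $P_i'$ therefore satisfies $\gamma c>\rho\gamma^2\eta\ge\gamma^3\eta$. Every class in the support of $\nu$ either equals $\tau$ or is at most $\gamma^3\eta$, so it is fine for $c$. Heavy atoms thus contribute nothing to the left side of (2), and we give them the zero configuration. The light atoms supply configurations as in Lemma 4.1. So (2) holds too.

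Since $\gamma^3\eta\ge\gamma^{16+3J}$, this solution shows that
$$\begin{aligned}\mathrm{LP}(P')&\le H(Q_{\rm small})+2\gamma+\lambda_0\log\frac1{\gamma^3\eta}\\&\le H(Q_{\rm small})+2\gamma+(32\gamma+6\sqrt\gamma)\log\frac1\gamma .\end{aligned}\tag{8}$$

We now combine (6), (7), (8) and Lemma 4.2, and allow $2\gamma$ for the approximate comparison of candidates. The entropy of the output is at most
$$\mathrm{OPT}(P)+(9\sqrt\gamma+52\gamma)\log(1/\gamma)+8\gamma\ \le\ \mathrm{OPT}(P)+16\sqrt\gamma\log(1/\gamma),$$
where we used $\gamma\le1/64$. This is at most $\mathrm{OPT}(P)+\varepsilon$. ∎

## F Proof of Theorem 4.4

Step 1 always returns relabelings, and Step 2 always returns a common refinement. Lemma 3.3 therefore gives exact marginals for every outcome. The time bounds follow from Theorem 3.2, Theorem 4.3 and Lemma 3.3, since $1/\delta$ is polynomial in $m$, $T\log|\Sigma|$ and $1/\varepsilon$.

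With probability at least $1-\beta$, all defects are at most $\delta$. On this event,
$$\mathrm{OPT}(p)\le H(\pi)\le H(Q)+\frac\varepsilon4\le\mathrm{OPT}(P)+\frac\varepsilon2\le\mathrm{OPT}(p)+\frac{3\varepsilon}4 .$$
This gives the bounds on both $H(\pi)$ and $\widehat H$.

For the last assertion, take $C=3C_0$ and use part 2 of Theorem 4.3 in Step 2. Suppose that $\max_xp_i(x)\le\varepsilon^{C}\le(\varepsilon/4)^{C_0}$. Every matched atom of $P_i$ has size at most $\max_xp_i(x)$. On the event above, every unmatched atom has size at most $\delta\le(\varepsilon/4)^{C_0}$. So the condition of part 2 holds for accuracy $\varepsilon/4$, and the same chain of inequalities applies. ∎

## G Proofs of the Lower Bounds

**Proof of Proposition 5.1.** Put $n_0=2^{T/2}$. Let $S_1$ and $S_2$ be independent uniformly random subsets of $\{0,1\}^T$ of size $n_0$, and let $p_i$ be uniform on $S_i$. A bijection between the sets shows that $\mathrm{OPT}(p)=T/2$.

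Run the construction, and then run the sampler once. Stop the sampler if it attempts more than $kT$ queries. If it finishes, treat its outputs $X_1$ and $X_2$ as two more evaluation queries, to $p_1$ and $p_2$ respectively. Call the run *bad* if one of the following occurs.

1. The sampler is stopped. By Markov's inequality, this has probability at most $1/T$.
2. Some $X_i$ is among the samples from $p_i$ that were drawn during the construction. The marginals are exact, so this has probability at most $2k/n_0$.
3. An evaluation query to $p_i$ finds an element of $S_i$ that has not yet been returned as a sample from $p_i$.

Until the third event occurs, $S_i$ is conditionally uniform among the sets of size $n_0$ that contain the observed samples and avoid the strings found to have probability zero. Fewer than $2^{T-1}$ queries are made in all. Each query therefore causes the third event with probability at most $n_0/2^{T-1}=2/n_0$. For large $T$, the run is bad with probability at most
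$$\frac1T+\frac{2k+2(k+kT+2)}{n_0}\le\frac2T .$$

Now fix the two sets and the description, and let $g$ be the conditional probability that the run is not bad. We may draw in advance two independent lists of $kT$ samples, one from each $p_i$, with which to answer the sampler's requests. In a run that is not bad, $X_i$ appears in the $i$-th list. Hence for all $x_1,x_2$,
$$\Pr(X_1=x_1,\ X_2=x_2,\ \text{not bad})\le(kT/n_0)^2 .$$
Conditioning on the indicator of a bad run does not increase entropy, so
$$H(\pi)\ge g\log\frac{g\,n_0^2}{(kT)^2}\ge g\big(T-2\log(kT)\big)-1 .$$
For large $T$ the expression in parentheses is nonnegative. Averaging, with $\mathbb E\,g\ge1-2/T$, gives $\mathbb E\,H(\pi)\ge T-2\log(kT)-3$. The bound therefore holds for some fixed $S_1,S_2$. ∎

**Proof of Proposition 5.2.** An instance of 3-Partition consists of integers $a_1,\dots,a_{3k}\in(A/4,A/2)$ with sum $kA$. The question is whether they can be divided into $k$ groups, each of sum $A$. This is NP-complete even when $k\ge2$ and $A\le k^{c_0}$, for an absolute constant $c_0$ (Garey and Johnson, 1979).

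Take $T=1$ and $\Sigma=\{1,\dots,3k\}$. Let $p_1$ be uniform on $\{1,\dots,k\}$, and let $p_2(j)=a_j/(kA)$. If a partition exists, then $\mathrm{OPT}(p)=H(p_2)$.

Suppose that no partition exists. For any map $g:\Sigma\to\{1,\dots,k\}$, the law of $g(X_2)$ differs from $p_1$. The probabilities in both laws are multiples of $1/(kA)$. So $\Pr(X_1\ne g(X_2))\ge1/(kA)$ under every coupling. Let $g(j)$ be the most likely value of $X_1$ given $X_2=j$. Since $\log(1/t)\ge1-t$ on $(0,1]$,
$$H(X_1\mid X_2)\ge\mathbb E\log\frac1{\max_x\Pr(X_1=x\mid X_2)}\ge\Pr\big(X_1\ne g(X_2)\big)\ge\frac1{kA}.$$
Thus $\mathrm{OPT}(p)\ge H(p_2)+1/(kA)$.

An estimate with error $\varepsilon=1/(3kA)$ therefore decides the instance. We have $1/\varepsilon\le k^{c_0+3}$, so the assumed algorithm would run in polynomial time. Both marginals have min-entropy at least $\log k\ge\log(1/\varepsilon)/(c_0+3)$. The proposition follows with $c=1/(c_0+3)$. ∎
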